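\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{\it Example}

\title{A short proof of identifiability for extended sine-skewed circular distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Key words}: Antipodal points; Circular statistics; Identifiability; Maximum likelihood

\begin{abstract}
The extended sine-skewed von Mises and wrapped Cauchy families are known to be identifiable for integer orders, but the existing proofs treat the two families separately and depend on limits of high-order trigonometric moments. This study gives one elementary proof for both. The location parameter is read off from the product of the density at opposite points of the circle, and the other parameters then follow from explicit formulas. The argument is valid for every nonnegative real order. The same product determines exactly when the Fisher information matrix is non-singular. The consistency and asymptotic normality of the maximum likelihood estimator are also proved directly.
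\end{abstract}

\section{Introduction}\label{Intro}
Circular data are often asymmetric, and a common way to model them is to multiply a symmetric density by a skewing factor. Models of this type have been developed by \citet{UJ09}, \citet{AP11} and \citet{LV17}, among others. In such a model, both the location parameter and the skewness parameter move probability mass around the circle, and the location is in general neither the mode nor the mean direction. It is therefore not obvious that the distribution determines its parameters.

\citet{MSA22} proved that it does for the sine-skewed von Mises and wrapped Cauchy families. Their method adapts that of \citet{Te63}. It compares the $p$th trigonometric moments of two distributions as $p\to\infty$, along a subsequence supplied by Diophantine approximation.

To allow stronger asymmetry, \citet{MSA24} introduced the extended sine-skewed (ESS) distributions, which depend on an order $m$. Their main theoretical result is that the ESS von Mises (ESS-vM) and ESS wrapped Cauchy (ESS-WC) families are identifiable for each integer $m\geq 0$ (Propositions 1 and 2 of that paper). This result allows their limit theorem for the maximum likelihood estimator (Theorem 3 of that paper) to be applied to these families. Their identifiability proofs, which are the only ones we know for general $m$, again use moments. They expand odd powers of the sine function into harmonics, determine the leading term of the $p$th moment, and distinguish three cases for each family. The von Mises family requires, in addition, limits of ratios of Bessel functions and the Diophantine subsequence.

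This study replaces these calculations with the inequality $(1+w)(1-w)\leq 1$. At opposite points of the circle, the skewing factor of an ESS density $f$ takes values of the form $1+w$ and $1-w$. For both families, it follows that \emph{the location parameter is the point where $f$ is highest among the maximizers of $f(\theta)f(\theta+\pi)$}. The proof takes a few lines and uses no moments, limits or derivatives. Once the location is known, we recover the base density by symmetrization, which is a standard device for skew-symmetric distributions \citep{AC03,WBG04}. We are not aware of an earlier use of the above product to find the location.

Section \ref{Sec2} recalls the model, and Section \ref{Sec3} states the identifiability results. Section \ref{Sec4} treats the limit theorem and the Fisher information matrix. Section \ref{Sec5} comments on the scope of the method. All proofs are collected in Appendix \ref{App}, and none of them uses a result of \citet{MSA22} or \citet{MSA24}.

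\section{The extended sine-skewed model}\label{Sec2}
Throughout, angles are elements of $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$, represented by $[-\pi,\pi)$. For a real number $m\geq 0$, let $G_m$ be the distribution function on $[-1,1]$ with density $C_m(1-x^2)^m$, where $C_m$ is the normalizing constant. Let $f_0(\cdot\,;\bm{\rho})$ be an even circular density, called the base density. The ESS density of order $m$ of \citet{MSA24} is
\[
f(\theta;\bm{\eta})=2f_0(\theta-\mu;\bm{\rho})\,G_m(\lambda\sin(\theta-\mu)),
\qquad \bm{\eta}=(\mu,\bm{\rho}^T,\lambda)^T,
\]
where $\mu\in[-\pi,\pi)$ and $\lambda\in[-1,1]$. We write $f(\theta)$ and $f_0(t)$ when the parameters are fixed.

Put $w=2G_m-1$. This function is odd, continuous and strictly increasing on $[-1,1]$, and $|w|\leq 1$. In terms of $w$, the density is
\begin{equation}
f(\mu+t)=f_0(t)\{1+w(\lambda\sin t)\}. \label{ESS}
\end{equation}
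The ESS-vM and ESS-WC families have the base densities
\[
f_0(t;\kappa)=\frac{e^{\kappa\cos t}}{2\pi I_0(\kappa)}
\qquad\text{and}\qquad
f_0(t;\rho)=\frac{1-\rho^2}{2\pi(1+\rho^2-2\rho\cos t)},
\]
respectively, where $\kappa>0$, $0<\rho<1$, and $2\pi I_0(\kappa)=\int_{-\pi}^{\pi}e^{\kappa\cos t}dt$.

\section{Theoretical results}\label{Sec3}
\subsection{The antipodal product}
We call $\Pi(\theta):=f(\theta)f(\theta+\pi)$ the antipodal product of $f$. Because $\sin(t+\pi)=-\sin t$ and $w$ is odd, Equation \eqref{ESS} gives
\begin{equation}
\Pi(\mu+t)=f_0(t)f_0(t+\pi)\{1-w(\lambda\sin t)^2\}. \label{product}
\end{equation}
The factor in braces attains its maximum at $t=0$. We consider base densities that behave in the same way:
\begin{itemize}
\item[B1] $f_0$ is continuous and positive, and $f_0(t)<f_0(0)$ for all $t\neq 0$ in $\mathbb{T}$.
\item[B2] $f_0(t)f_0(t+\pi)\leq f_0(0)f_0(\pi)$ for all $t$.
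\end{itemize}
Both base densities of Section \ref{Sec2} satisfy B1, since they are positive, continuous and strictly increasing functions of $\cos t$. The following examples verify B2.

\begin{example}\label{exVM}
For the von Mises density,
\[
f_0(t)f_0(t+\pi)=\frac{1}{4\pi^2I_0(\kappa)^2}
\qquad\text{and}\qquad
\frac{f_0(0)}{f_0(\pi)}=e^{2\kappa}.
\]
Hence B2 holds, and $f_0$ determines $\kappa$.
\end{example}

\begin{example}\label{exWC}
For the wrapped Cauchy density,
\[
f_0(t)f_0(t+\pi)=\frac{(1-\rho^2)^2}{4\pi^2\{(1-\rho^2)^2+4\rho^2\sin^2t\}}
\qquad\text{and}\qquad
\frac{f_0(0)}{f_0(\pi)}=\left(\frac{1+\rho}{1-\rho}\right)^2.
\]
Hence B2 holds, and $f_0$ determines $\rho$.
\end{example}

\subsection{Identifiability}
A family is identifiable if distinct parameter vectors give distinct distributions. The next theorem recovers the parameters explicitly from the density.

\begin{theorem}\label{recovery}
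Let $m\geq 0$ be real, let $\lambda\in[-1,1]$, and let the base density in \eqref{ESS} satisfy B1 and B2. Then, among the maximizers of $\Pi$, the point $\mu$ is the unique one at which $f$ is largest. Moreover,
\begin{equation}
f_0(t)=\frac{f(\mu+t)+f(\mu-t)}{2}
\qquad\text{and}\qquad
w(\lambda)=\frac{f(\mu+\pi/2)}{f_0(\pi/2)}-1. \label{formulas}
\end{equation}
\end{theorem}

\begin{proposition}\label{ident}
Fix a real number $m\geq 0$. The ESS-vM family is identifiable on $[-\pi,\pi)\times(0,\infty)\times[-1,1]$, and the ESS-WC family is identifiable on $[-\pi,\pi)\times(0,1)\times[-1,1]$.
\end{proposition}

For integer $m$, Proposition \ref{ident} is exactly Propositions 1 and 2 of \citet{MSA24}. Both of the above statements are proved in Appendix \ref{AppA}.

\section{Maximum likelihood estimation}\label{Sec4}
We return to a general base density and fix $m\geq 0$. The parameter space is $\bm{H}=M\times\bm{R}\times[-1+\delta,1-\delta]$, where $M\subseteq[-\pi,\pi)$, $\bm{R}\subseteq\mathbb{R}^d$ and $0<\delta<1$. Let $\Theta,\Theta_1,\Theta_2,\ldots$ be independent with density $f(\cdot\,;\bm{\eta}_0)$, and put
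\[
L(\theta,\bm{\eta})=\log f(\theta;\bm{\eta}),\qquad
\ell_n(\bm{\eta})=\frac1n\sum_{i=1}^nL(\Theta_i,\bm{\eta}).
\]
The estimator $\hat{\bm{\eta}}_n$ is any measurable maximizer of $\ell_n$ on $\bm{H}$. We write $E_0$ for the expectation under $\bm{\eta}_0$ and $\nabla$ for differentiation in $\bm{\eta}$. The conditions below, with their labels, are taken from \citet{MSA24}.
\begin{itemize}
\item[A1] Each $f_0(\cdot\,;\bm{\rho})$ is continuous, even and unimodal.
\item[A2] The first cosine moment of $f_0(\cdot\,;\bm{\rho})$ is positive, and its supremum over $\bm{\rho}$ is less than one.
\item[A3] (i) $\bm{H}$ is a compact set containing $\bm{\eta}_0$. (ii) $\bm{H}$ is a compact convex set containing $\bm{\eta}_0$ in its interior.
\item[A4] On $\mathbb{T}\times\bm{R}$, the function $f_0$ lies between two positive constants.
\item[A5] The derivatives of $f_0(\theta-\mu;\bm{\rho})$ in $(\mu,\bm{\rho})$ up to order three are continuous and bounded for $\theta\in\mathbb{T}$ and $\bm{\eta}\in\bm{H}$.
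\item[A6] The matrix $\bm{I}(\bm{\eta}_0):=-E_0\{\nabla^2L(\Theta,\bm{\eta}_0)\}$ is non-singular.
\item[A7] The model is identifiable on $\bm{H}$.
\end{itemize}

\begin{theorem}\label{limit}
{\rm (a)} Under A1, A2, A3(i), A4 and A7, if $f_0(\theta-\mu;\bm{\rho})$ is continuous in $\mu$ and $\bm{\rho}$, then $\hat{\bm{\eta}}_n\to\bm{\eta}_0$ almost surely, and hence in probability.

{\rm (b)} Under A1, A2, A3(ii) and A4--A7, the sequence $\sqrt{n}(\hat{\bm{\eta}}_n-\bm{\eta}_0)$ converges in distribution to $N(\bm{0},\bm{I}(\bm{\eta}_0)^{-1})$.
\end{theorem}

This is Theorem 3 of \citet{MSA24}, with almost sure convergence added in (a). It is deduced there from Theorems 5.14 and 5.41 of \citet{VV00} and a bound on third derivatives. The proof in Appendix \ref{AppB} uses the compactness of the circle instead, so that the ordinary law of large numbers and central limit theorem suffice. It needs neither A2 nor third derivatives. The ideas in that proof are classical, and go back to \citet{Cr46}, \citet{Wa49} and \citet{Je69}.

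For the two families of Section \ref{Sec2}, Proposition \ref{ident} supplies A7. Condition A6 was not proved in \citet{MSA24}, where numerical evidence is reported for the ESS-WC family. The antipodal product settles this condition as well.

\begin{proposition}\label{fisher}
Let $m\geq 0$ be real and $|\lambda_0|<1$. In the ESS-WC family, $\bm{I}(\bm{\eta}_0)$ is positive definite. In the ESS-vM family, it is positive definite if and only if $\lambda_0\neq 0$.
\end{proposition}

See Appendix \ref{AppC} for the proof. The singularity for the von Mises base at $\lambda_0=0$ is known from \citet{LV14,LV17}, and \citet{SLL26} characterize singularity at symmetry for sine-skewed models on the torus. Positive definiteness for $m=0$ is among the topics of the survey by \citet{MSA19}, and we claim no novelty for that case or for $\lambda_0=0$.

\section{Discussion}\label{Sec5}
We close with remarks on other base densities and on the order $m$.

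Conditions B1 and B2 hold whenever $f_0(t)=h(\cos t)$ with $h$ positive, continuous, strictly increasing and log-convex on $[-1,1]$. Indeed, $\log h(x)+\log h(-x)$ is then even and convex, so it attains its maximum at $x=1$. The choice $h(x)\propto(1-rx)^{-s}$ with $0<r<1$ and $s>0$ gives the distributions of \citet{JP05} with negative shape parameter.

Condition B2 cannot simply be dropped. The cardioid density $(1+a\cos t)/(2\pi)$ with $0<a<1$ satisfies B1 but not B2. For $m=0$ and $0<a,b<1$, the parameter vectors $(0,a,b)^T$ and $(\pi/2,b,-a)^T$ both give the density $(1+a\cos\theta)(1+b\sin\theta)/(2\pi)$.

Finally, Theorem \ref{recovery} recovers $\mu$ and $f_0$ without knowledge of $m$. By \eqref{ESS}, the density therefore determines $u(x):=w(\lambda x)$ on $[-1,1]$. If $\lambda\neq 0$, then near $x=0$,
\[
\log\frac{u'(x)}{u'(0)}=m\log(1-\lambda^2x^2)=-m\lambda^2x^2-\frac{m\lambda^4}{2}x^4-\cdots .
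\]
The first coefficient vanishes exactly when $m=0$, and otherwise $m=(m\lambda^2)^2/(m\lambda^4)$. Thus the order itself is identifiable when $\lambda\neq 0$.

\appendix
\section{Proofs}\label{App}

\subsection{Proofs of Theorem \ref{recovery} and Proposition \ref{ident}}\label{AppA}
Since $w(0)=0$, we have $f(\mu)=f_0(0)$ and $\Pi(\mu)=f_0(0)f_0(\pi)>0$. By \eqref{product} and B2,
\[
\Pi(\mu+t)\leq\Pi(\mu)\{1-w(\lambda\sin t)^2\}.
\]
Thus $\mu$ maximizes $\Pi$, and any other maximizer $\mu+t$ satisfies $w(\lambda\sin t)=0$. At such a point, \eqref{ESS} and B1 give
\[
f(\mu+t)=f_0(t)<f_0(0)=f(\mu).
\]
The first formula in \eqref{formulas} is the average of \eqref{ESS} at $t$ and $-t$, and the second is \eqref{ESS} at $t=\pi/2$. This proves Theorem \ref{recovery}.

For Proposition \ref{ident}, note that a distribution has at most one continuous density, so it determines $f$ at every point. By Theorem \ref{recovery}, it then determines $\mu$, $f_0$ and $w(\lambda)$. The value $w(\lambda)$ determines $\lambda$ because $w$ is strictly increasing, and $f_0$ determines $\kappa$ or $\rho$ by Examples \ref{exVM} and \ref{exWC}. \hfill$\square$

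\subsection{Proof of Theorem \ref{limit}}\label{AppB}
(a) The function $f_0$ is jointly continuous on $\mathbb{T}\times\bm{R}$. (Under A1, continuity in $\bm{\rho}$ alone implies this, because monotone functions on $[0,\pi]$ that converge pointwise to a continuous function converge uniformly.) By A4 and $|\lambda|\leq 1-\delta$, the density $f$ is positive. Hence $L$ is uniformly continuous on the compact set $\mathbb{T}\times\bm{H}$.

Apply the strong law of large numbers to a countable dense set of continuous functions on $\mathbb{T}$. By uniform approximation, with probability one,
\begin{equation}
\frac1n\sum_{i=1}^nh(\Theta_i)\to E_0\{h(\Theta)\}
\quad\text{for all continuous $h$ on $\mathbb{T}$.} \label{LLN}
\end{equation}
Fix a sample sequence satisfying \eqref{LLN}, and let $\bm{\eta}_*$ be the limit of a convergent subsequence of $\hat{\bm{\eta}}_n$. Along this subsequence, $L(\cdot,\hat{\bm{\eta}}_n)\to L(\cdot,\bm{\eta}_*)$ uniformly. Passing to the limit in $\ell_n(\hat{\bm{\eta}}_n)\geq\ell_n(\bm{\eta}_0)$, we obtain
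\[
E_0(\log Z)\geq 0,\qquad Z:=f(\Theta;\bm{\eta}_*)/f(\Theta;\bm{\eta}_0).
\]
Since $E_0(Z-1)=0$ and $\log z<z-1$ for $z\neq 1$, it follows that $Z=1$ almost surely. By A7, $\bm{\eta}_*=\bm{\eta}_0$. As $\bm{H}$ is compact, the whole sequence converges to $\bm{\eta}_0$.

(b) The hypotheses of (b) imply those of (a). Let $B$ be a closed ball centered at $\bm{\eta}_0$ and contained in the interior of $\bm{H}$. A small change in $\theta$ is equivalent to the opposite change in $\mu$, so A5 shows that $f_0(\theta-\mu;\bm{\rho})$ is twice continuously differentiable on $\mathbb{T}\times B$. The same holds for $f$ and $L$, because $G_m$ is smooth and positive on $(-1,1)$. We may therefore differentiate $\int_{\mathbb{T}}f(\theta;\bm{\eta})d\theta=1$ twice under the integral sign, which yields
\begin{equation}
E_0\{\nabla L(\Theta,\bm{\eta}_0)\}=\bm{0},\qquad
E_0\{\nabla L(\Theta,\bm{\eta}_0)\nabla L(\Theta,\bm{\eta}_0)^T\}=\bm{I}(\bm{\eta}_0). \label{info}
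\end{equation}
By (a), almost surely $\hat{\bm{\eta}}_n\in B$ for all large $n$. Then $\nabla\ell_n(\hat{\bm{\eta}}_n)=\bm{0}$, and so
\[
\nabla\ell_n(\bm{\eta}_0)=\bm{J}_n(\hat{\bm{\eta}}_n-\bm{\eta}_0),\qquad
\bm{J}_n:=-\int_0^1\nabla^2\ell_n\bigl(\bm{\eta}_0+s(\hat{\bm{\eta}}_n-\bm{\eta}_0)\bigr)ds.
\]
The uniform continuity of $\nabla^2L$ on $\mathbb{T}\times B$ gives $\bm{J}_n+\nabla^2\ell_n(\bm{\eta}_0)\to\bm{0}$. Hence $\bm{J}_n\to\bm{I}(\bm{\eta}_0)$ almost surely by \eqref{LLN}. By \eqref{info} and the central limit theorem, $\sqrt{n}\,\nabla\ell_n(\bm{\eta}_0)$ converges in distribution to $N(\bm{0},\bm{I}(\bm{\eta}_0))$. The assertion follows from A6 and Slutsky's lemma. \hfill$\square$

\subsection{Proof of Proposition \ref{fisher}}\label{AppC}
Write $\bm{\eta}_0=(\mu,\rho,\lambda)^T$, where $\rho$ stands for $\kappa$ in the von Mises case. The density is smooth and positive for $|\lambda|<1$, so \eqref{info} holds. Hence $\bm{I}(\bm{\eta}_0)$ is positive definite if and only if the function
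\[
S(\theta):=(a\,\partial_\mu+b\,\partial_\rho+c\,\partial_\lambda)L(\theta,\bm{\eta}_0)
\]
vanishes identically only for $a=b=c=0$.

For the von Mises base with $\lambda=0$, the scores $\partial_\mu L=\kappa\sin(\theta-\mu)$ and $\partial_\lambda L=w'(0)\sin(\theta-\mu)$ are proportional. The matrix is therefore singular.

In all other cases, suppose that $S\equiv 0$. Let $K(t;\rho,\lambda)$ be the logarithm of the right-hand side of \eqref{product}. It is even in $t$. It is not constant in $t$, because Examples \ref{exVM} and \ref{exWC} give $K(\pi/2;\rho,\lambda)<K(0;\rho,\lambda)$. Since $\log\Pi(\theta)=K(\theta-\mu;\rho,\lambda)$, we have
\[
0=S(\mu+t)+S(\mu+t+\pi)=-a\,\partial_tK+b\,\partial_\rho K+c\,\partial_\lambda K.
\]
The first term on the right is odd in $t$ and the other two are even. Thus $a\,\partial_tK\equiv 0$, and so $a=0$. Next,
\[
0=S(\mu)-S(\mu+\pi)=b\,\partial_\rho\log\{f_0(0)/f_0(\pi)\}.
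\]
The last derivative equals $2$ in Example \ref{exVM} and $4/(1-\rho^2)$ in Example \ref{exWC}, so $b=0$. Finally, $0=S(\mu+\pi/2)=c\,w'(\lambda)/\{1+w(\lambda)\}$ and $w'(\lambda)=2C_m(1-\lambda^2)^m>0$, so $c=0$. \hfill$\square$

\end{document}
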